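\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2cm]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{Sharp Stability Rates for Vine Copulas and Dynamic Portfolio Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how much the law of a $d$-dimensional simplified vine can change when its pair-copula parameters change by at most $\eps$. Under local derivative bounds that allow boundary singularities, Gelissen and Yuan (2026) obtain the rate $\eps^{1/(2d-1)}$. Under the same assumptions, we show that the exact worst-case rates are $\eps\log^{d-1}(1/\eps)$ in total variation and $\eps^{1/2}\log^{(d-2)/2}(1/\eps)$ in Hellinger distance. One smooth pair-copula family, combined with independence copulas, attains both rates on every regular vine. We also identify an information condition under which the vine law is Hellinger-Lipschitz in its pair copulas, and show that it cannot be weakened. It gives the rate $\eps$ for Student-$t$, Gaussian and Clayton pair copulas. These estimates sharpen the value and policy-transfer bounds for dynamic portfolio selection with a conditional value-at-risk penalty.
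\end{abstract}

\section{Introduction}

An investment policy trained on simulated returns inherits the errors of the simulator. When the simulator is a vine copula, these errors are hard to track. The output of one pair copula is an input of the next, and common pair-copula densities have unbounded derivatives near the boundary of the unit square. A small error in the first tree may therefore be amplified in every later tree.

\citet{GY} quantify this effect for an investor with constant relative risk aversion (CRRA) who pays a running penalty on conditional value-at-risk (CVaR). Their Theorem~3.4 bounds the Hellinger and total-variation errors of the return law by a multiple of $\eps^{1/(2d-1)}$, where $\eps$ is the parameter error and $d$ is the number of assets. Their performance guarantees have the same rate. For their seven-asset Student-$t$ vine the exponent is $1/13$, so halving the bound requires parameters that are $8192$ times more accurate.

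In this paper, we find the optimal rates and show that the power of $\eps$ does not depend on the dimension. The proof works with conditional laws. Once the conditioning variables of an edge are fixed, all errors from lower trees amount to a perturbation of two univariate margins. Under the simplifying assumption, the chance that the inputs of the edge lie near the boundary does not depend on those variables. Averaging over the boundary region then costs one logarithm per tree.

\subsection{Related work}

Regular vines and pair-copula constructions were developed by \citet{Joe}, \citet{BC} and \citet{Aas}. The closest work is that of \citet{GY}, whose bound is the best that we know for the full joint law under their assumptions. They cut off all conditional inputs at a common distance from the boundary and multiply worst-case derivatives along the recursion. They leave sharper bounds for specific families as an open direction. We adopt their model and their argument for passing from return laws to investment values.

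Error propagation also arises in vine estimation. \citet{NC} show that a simplified-vine density can be estimated at the bivariate rate at each fixed point, and note that their uniform version needs bounded pair densities. \citet{GN} study stepwise parameter estimation in growing dimension. \citet{KKC} split the relative entropy between two vines into conditional terms in order to compute it, and \citet{BDW} approximate multivariate laws by vines of minimum-information copulas. Our question is the size of an integrated distance, for which the boundary region determines the worst case.

The Lipschitz bound uses two older ideas. The semiparametric theory of bivariate copulas controls the scores of the margins through the conditional Fisher information of the copula \citep[Section~4.7]{BKRW}; see also \citet{KW}. The weights for which Hardy's inequality holds are characterised by \citet{Muck}. We combine these tools to compare margins at a finite distance, and iterate the comparison along the vine.

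\subsection{Results and contributions}

Table~\ref{tab:rates} compares the rates. Our contributions are the following.
\begin{itemize}
\item Theorem~\ref{thm:upper} raises the exponent $1/(2d-1)$ to $1$ in total variation and to $1/2$ in Hellinger distance, up to logarithms, with no additional assumption. Theorem~\ref{thm:lower} shows that both bounds are optimal, including the powers of the logarithm.
\item Theorem~\ref{thm:lip} gives a Lipschitz bound under a sharp information condition on one of the two vines. The pair densities of the other vine need not be smooth or parametric. Corollary~\ref{cor:families} verifies the condition for all three families treated by \citet{GY}.
\item Theorem~\ref{thm:value} carries these rates over to policy values and policy-transfer losses. For the seven-asset Student-$t$ vine, the term of order $\eps^{1/13}$ becomes a term of order $\eps$.
\end{itemize}

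\begin{table}[ht]
\centering
\caption{Error of the joint law for parameter error $\eps$, at fixed dimension}
\label{tab:rates}
\begin{tabular}{lcc}
\toprule
 & Total variation & Hellinger distance\\
\midrule
\citet[Theorem~3.4]{GY} & $\eps^{1/(2d-1)}$ & $\eps^{1/(2d-1)}$\\
Same assumptions, exact worst case & $\eps\log^{d-1}(1/\eps)$ & $\eps^{1/2}\log^{(d-2)/2}(1/\eps)$\\
Student-$t$, Gaussian and Clayton edges & $\eps$ & $\eps$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organisation of the paper.}
Section~\ref{sec:setup} sets out the market and the vine models. Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} discusses what remains open. All proofs are collected in Appendix~\ref{app:proofs}.

\section{Problem formulation}
\label{sec:setup}

We recall the setting of \citet{GY}. For probability densities $p$ and $q$, write
\[
\TV(p,q)=\frac12\int|p-q|,\qquad h(p,q)^2=\int(\sqrt p-\sqrt q)^2 .
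\]
Then $\TV\le h$ and $h^2\le2\TV$. Neither distance increases under marginalisation.

\subsection{Market dynamics and the investment objective}

Trading takes place at dates $t=0,\dots,T-1$. Given the history $H$, the next vector of $d\ge2$ gross returns has true law $q_t(\cdot\mid H)$ and fitted law $\widehat q_t(\cdot\mid H)$ on a common domain. A state $s=(H,X,b)$ also records the wealth $X$, initially one, and the pretrade proportions $b$. An allocation $a$ and a return $g$ multiply wealth by
\[
K_t(s,a,g)=1+a^\top(g-\mathbf1)-\operatorname{cost}_t(b,a)
\]
and lead to the state $((H,g),XK_t,(a_ig_i/K_t)_i)$. The two models share the initial state, the continuous cost functions and the feasible allocations. From the market assumptions of \citet{GY}, we need only the following bounds.

\begin{assumption}\label{ass:market}
There are constants $0<\underline k\le B<\infty$ such that, at every reachable state and feasible allocation, $K_t\ge\underline k$ for all returns and $K_t$ has conditional mean at most $B$ under both models.
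\end{assumption}

Fix $\alpha\in(0,1)$ and $\lambda,\gamma>0$. Let $U_\gamma(x)=x^{1-\gamma}/(1-\gamma)$ for $\gamma\ne1$, and $U_1=\log$. The risk charge and the value of a feasible Borel policy $\pi$ are
\begin{align*}
\mathcal C_t(s,a)&=\min_{v\in\mathbb R}\Bigl\{v+\frac1{1-\alpha}\int(1-K_t(s,a,g)-v)_+\,q_t(dg\mid H)\Bigr\},\\
J(\pi)&=\E\Bigl[U_\gamma(X_T^\pi)-U_\gamma(1)-\lambda\sum_{t<T}\mathcal C_t(s_t,\pi_t(s_t))\Bigr].
\end{align*}
Using $\widehat q_t$ instead defines $\widehat{\mathcal C}_t$, $\widehat\E$ and $\widehat J$. For a nonempty class $\Pi$ of such policies, put $V^\Pi=\sup_\Pi J$ and $\widehat V^\Pi=\sup_\Pi\widehat J$.

\subsection{Conditional vine models}

A \emph{pair density} is a Borel function $c:(0,1)^2\to(0,\infty)$ all of whose horizontal and vertical sections integrate to one. For positive densities $f,g$ on $(0,1)$ with distribution functions $F,G$, let
\[
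\mathsf S(c;f,g)(x,y)=c(F(x),G(y))f(x)g(y).
\]
Fix a regular vine with edge sets $\mathcal E_1,\dots,\mathcal E_{d-1}$. An edge $e=(i,j;D)\in\mathcal E_k$ has conditioned variables $i,j$, a conditioning set $D$ of size $k-1$, and \emph{complete union} $D\cup\{i,j\}$. Pair densities $c_e$ define the conditional transforms
\[
h_e^\rightarrow(u\mid v)=\int_0^uc_e(z,v)\,dz,\qquad h_e^\leftarrow(v\mid u)=\int_0^vc_e(u,z)\,dz .
\]
The simplified-vine density is $\prod_ec_e(u_{i\mid D},u_{j\mid D})$, where $u_{i\mid\varnothing}=u_i$ and
\[
u_{i\mid D\cup\{j\}}=h_e^\rightarrow(u_{i\mid D}\mid u_{j\mid D}),\qquad
u_{j\mid D\cup\{i\}}=h_e^\leftarrow(u_{j\mid D}\mid u_{i\mid D}).
\]
We use two standard properties of this construction \citep{BC,Aas}.
\begin{itemize}
\item[(V1)] The product is a copula density. If $U$ has this density and $e=(i,j;D)$, then $(U_i,U_j)$ has conditional density $\mathsf S(c_e;f_{i\mid D},f_{j\mid D})$ given $U_D$, where $f_{i\mid D}$ and $f_{j\mid D}$ are the univariate conditional densities.
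\item[(V2)] For $k\ge2$, an edge $(i,j;D)\in\mathcal E_k$ joins two edges of $\mathcal E_{k-1}$ with complete unions $D\cup\{i\}$ and $D\cup\{j\}$. The index $i$ is a conditioned variable of the first, and $j$ of the second.
\end{itemize}

The fitted law $\widehat q_t(\cdot\mid H)$ has absolutely continuous margins and a simplified-vine copula with pair densities $c_e(\cdot,\cdot;\widehat\theta_{e,t}(H))$. The \emph{auxiliary law} $q_t^\circ(\cdot\mid H)$ has the same margins, vine and families, with parameters $\theta^\circ_{e,t}(H)$. Both parameters belong to a set $\Theta_e\subset\mathbb R^{p_e}$ and are measurable in $H$. The next two conditions are Assumptions~3.1 and~3.2 of \citet{GY}.

\begin{assumption}\label{ass:regular}
Each $\Theta_e$ is compact and convex, and each $c_e(\cdot,\cdot;\theta)$ is a pair density. The functions $f\in\{\log c_e,h_e^\rightarrow,h_e^\leftarrow\}$ are continuously differentiable on $(0,1)^2\times\Theta_e$. For some $A\ge1$ and all $0<\tau<1/4$, they satisfy
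\[
\max\{\|\nabla_\theta f\|_2,|\partial_uf|,|\partial_vf|\}\le A/\tau
\quad\text{on }[\tau,1-\tau]^2\times\Theta_e .
\]
\end{assumption}

\begin{assumption}\label{ass:budget}
There are $\eps\in[0,1]$ and $\zeta\ge0$ such that, for all $e$, $t$ and $H$,
\[
\|\theta^\circ_{e,t}(H)-\widehat\theta_{e,t}(H)\|_2\le\eps,\qquad
D_{\mathrm{KL}}\bigl(q_t(\cdot\mid H)\,\Vert\,q_t^\circ(\cdot\mid H)\bigr)\le\zeta^2/2 .
\]
\end{assumption}

\section{Sharp stability under dependence misspecification}
\label{sec:results}

We first fix a date and history, and write $c^\circ$ and $\widehat c$ for the auxiliary and fitted vine densities. Since the margins agree, the distances between $q_t^\circ(\cdot\mid H)$ and $\widehat q_t(\cdot\mid H)$ equal those between $c^\circ$ and $\widehat c$. They vanish if $\eps=0$, so we take $\eps>0$ and set $L_\eps=1+\log(1/\eps)$.

\subsection{From parameter errors to the joint return law}

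\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:regular} and~\ref{ass:budget},
\begin{equation}\label{eq:upper}
\TV(c^\circ,\widehat c)\le\eps\,(80AL_\eps)^{d-1},\qquad
h(c^\circ,\widehat c)\le30\sqrt{A\eps}\,(80AL_\eps)^{(d-2)/2}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

The proof uses the derivative bounds for $\log c_e$ only. The next theorem shows that the bounds for the conditional transforms cannot improve either rate.

\begin{theorem}\label{thm:lower}
There is a $C^\infty$ family of pair densities $c(\cdot,\cdot;\theta)$, $\theta\in[0,1]$, satisfying Assumption~\ref{ass:regular} and having the following property. For each $d\ge2$ there are $a_d,\eps_d>0$ such that, on every regular vine in dimension $d$, one can assign this family to one edge of each tree and the independence copula to all other edges so that
\[
\TV(c^\circ,\widehat c)\ge a_d\,\eps L_\eps^{d-1},\qquad
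h(c^\circ,\widehat c)\ge a_d\sqrt\eps\,L_\eps^{(d-2)/2},\qquad0<\eps<\eps_d .
\]
Here all parameters of $c^\circ$ are zero, and $\widehat c$ is obtained by changing the first-tree parameter to $\eps$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{remark}
The family depends on neither $d$ nor $\eps$. Hence the rates in Equation~\eqref{eq:upper} cannot be improved even if the constants may depend on the families in an arbitrary way.
\end{remark}

\subsection{Lipschitz stability under an information condition}

The family in Theorem~\ref{thm:lower} oscillates near a corner of the unit square. The usual families behave better. For a $C^1$ pair density $c$, define
\begin{gather*}
I_1(u)=\int_0^1\frac{(\partial_uc(u,v))^2}{c(u,v)}\,dv,\qquad
I_2(v)=\int_0^1\frac{(\partial_vc(u,v))^2}{c(u,v)}\,du,\\
\Gamma(c)^2=\sup_{0<\tau<1/2}\tau\int_\tau^{1-\tau}\bigl(I_1(u)+I_2(u)\bigr)\,du .
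\end{gather*}
Thus $I_1$ and $I_2$ measure the Fisher information that one coordinate carries about the other.

\begin{theorem}\label{thm:lip}
Let $c^\circ$ and $\widehat c$ be simplified-vine densities on the same vine, with arbitrary pair densities $c_e^\circ$ and $\widehat c_e$.
\begin{enumerate}
\item Let $\Gamma\ge1$. If $c_e^\circ$ is $C^1$ and $\Gamma(c_e^\circ)\le\Gamma$ for every $e\notin\mathcal E_1$, then
\begin{equation}\label{eq:lip}
h(c^\circ,\widehat c)\le\sum_{k=1}^{d-1}(17\Gamma)^{d-1-k}\max_{e\in\mathcal E_k}h(c_e^\circ,\widehat c_e).
\end{equation}
\item Conversely, let $d=3$, and let $c^\circ$ have independence copulas in the first tree and a $C^1$ pair density $c$ in the second. If $h(c^\circ,\widehat c)\le C_*\max_eh(c_e^\circ,\widehat c_e)$ for every $\widehat c$, then $\Gamma(c)\le2C_*$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lip}.\end{proof}

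\begin{corollary}\label{cor:families}
Suppose that Assumption~\ref{ass:budget} holds and that each edge carries one of the following families: Student-$t$ with $|\rho|\le\rho_*<1$ and $0<\nu_-\le\nu\le\nu_+<\infty$, Gaussian with $|\rho|\le\rho_*$, or Clayton with $0\le\theta\le\theta_+<\infty$. There is $\Gamma\ge1$, depending only on $\rho_*,\nu_-,\nu_+,\theta_+$, such that
\begin{equation}\label{eq:linear}
\TV(c^\circ,\widehat c)\le h(c^\circ,\widehat c)\le\Gamma(17\Gamma)^{d-2}\eps .
\end{equation}
For $d\ge3$ and $\rho_*>0$, every regular vine carries Gaussian models of this kind with
\begin{equation}\label{eq:exp}
\liminf_{\eps\downarrow0}\frac{h(c^\circ,\widehat c)}\eps\ge\frac14\Bigl(\frac{\rho_*}{\sqrt{1-\rho_*^2}}\Bigr)^{d-2}.
\end{equation}
\end{corollary}
\begin{proof}See Appendix~\ref{app:lip}.\end{proof}

Equation~\eqref{eq:exp} shows that the linear Hellinger rate is optimal. It also shows that the constant must grow exponentially in $d$ when $\rho_*>1/\sqrt2$.

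\subsection{Dynamic portfolio values and policy transfer}

Let $\delta_1$ and $\delta_2$ bound $\TV(c^\circ,\widehat c)$ and $h(c^\circ,\widehat c)$, respectively, at all dates and histories. Under Assumption~\ref{ass:regular} we may take the two right-hand sides of Equation~\eqref{eq:upper}. For the families in Corollary~\ref{cor:families} we may take $\delta_1=\delta_2=\Gamma(17\Gamma)^{d-2}\eps$. Write $\Delta=\sup_{\pi\in\Pi}|J(\pi)-\widehat J(\pi)|$.

\begin{theorem}\label{thm:value}
Suppose that Assumptions~\ref{ass:market} and~\ref{ass:budget} hold.
\begin{enumerate}
\item If $\E\,U_\gamma(X_T^\pi)^2$ and $\widehat\E\,U_\gamma(X_T^\pi)^2$ are at most $M_T<\infty$ for all $\pi\in\Pi$, then
\[
\Delta\le\mathcal K_T(\zeta+2\delta_2),\qquad
\mathcal K_T=\sqrt{2TM_T}+\lambda(B-\underline k)\Bigl(\frac{T^{3/2}}3+\frac T{2\alpha(1-\alpha)}\Bigr).
\]
\item If $\gamma>1$, then
\[
\Delta\le\mathcal K_T'(\zeta/2+\delta_1),\qquad
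\mathcal K_T'=\frac{T\underline k^{-T(\gamma-1)}}{\gamma-1}+\lambda(B-\underline k)\Bigl(\frac{T^2}2+\frac T{\alpha(1-\alpha)}\Bigr).
\]
\end{enumerate}
In both cases $|V^\Pi-\widehat V^\Pi|\le\Delta$. Every $\widehat\pi\in\Pi$ with $\widehat V^\Pi-\widehat J(\widehat\pi)\le\eta$ satisfies $V^\Pi-J(\widehat\pi)\le2\Delta+\eta$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:value}.\end{proof}

The coefficient $\mathcal K_T$ is the one in Theorems~3.6 and~3.9 of \citet{GY}, so the first part improves those theorems under their own hypotheses. For $\gamma>1$, the second part bounds the contribution of parameter error by $O(\eps L_\eps^{d-1})$ for every family satisfying Assumption~\ref{ass:regular}.

\section{Conclusion}
\label{sec:conclusion}

Under local derivative bounds of order $1/\tau$, each tree of a simplified vine costs exactly one logarithm in the worst-case total-variation error. An information condition removes this loss and gives a linear Hellinger bound for the Student-$t$, Gaussian and Clayton families. Both estimates pass to the CRRA--CVaR investment problem.

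Our lower bounds concern return laws. We do not claim that the logarithmic factors or the horizon coefficients in Theorem~\ref{thm:value} are optimal for investment values, which may respond less strongly to oscillations of the density. The numerical constants have not been optimised.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

We begin with a standard comparison between joint and conditional distances.

\begin{lemma}\label{lem:cond}
Let $p,q$ be positive densities for a pair of random vectors $(Z,W)$. Let $(\mathsf d,s)$ be $(\TV,1)$ or $(h,2)$, and put
$\overline{\mathsf d}=\bigl(\E_p\,\mathsf d(p(\cdot\mid Z),q(\cdot\mid Z))^s\bigr)^{1/s}$. Then
\[
\mathsf d(p,q)\le\mathsf d(p_Z,q_Z)+\overline{\mathsf d},\qquad\overline{\mathsf d}\le2\,\mathsf d(p,q).
\]
\end{lemma}
\begin{proof}
The density $p_Z(z)q(w\mid z)$ is at distance $\overline{\mathsf d}$ from $p$ and at distance $\mathsf d(p_Z,q_Z)\le\mathsf d(p,q)$ from $q$. Apply the triangle inequality.
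\end{proof}

Let $\omega(r)=\int_0^1\min\{1,r/s\}\,ds$ for $r\ge0$. Then $\omega(r)=r(1+\log(1/r))$ for $0<r\le1$. The function $\omega$ is nondecreasing and concave, and $\omega(ar)\le a\omega(r)$ for $a\ge1$.

\begin{lemma}\label{lem:edge}
Let $c,\widetilde c$ belong to a family satisfying Assumption~\ref{ass:regular}, with parameters at distance at most $\eps$. Then
\begin{equation}\label{eq:param}
\TV(c,\widetilde c)\le8A\,\omega(\eps),\qquad h(c,\widetilde c)^2\le16A\eps .
\end{equation}
Let $f,\widehat f,g$ be positive densities on $(0,1)$, and set $r=\TV(f,\widehat f)$, $p=\mathsf S(c;f,g)$ and $q=\mathsf S(c;\widehat f,g)$. Then
\begin{equation}\label{eq:margin}
\TV(p,q)\le17A\,\omega(r),\qquad h(p,q)^2\le68Ar .
\end{equation}
The same bounds hold for a change of the second margin.
\end{lemma}
\begin{proof}
Put $m(u,v)=\min\{u,1-u,v,1-v\}$. Since $\min\{m,1/4\}\ge m/2$, the derivatives of $\log c$ in Assumption~\ref{ass:regular} are at most $2A/m$. Under any copula, $\mathbb P(m\le s)\le4s$. Integration over level sets therefore gives, for $b\ge0$,
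\begin{equation}\label{eq:tail}
\E\min\{1,b/m\}\le\omega(4b),\qquad
\E\min\{1,b/m\}^2=\int_0^12s\,\mathbb P(m<b/s)\,ds\le8b .
\end{equation}
Any two positive densities $p,q$ satisfy
\begin{equation}\label{eq:ratio}
\TV(p,q)=\E_p(1-q/p)_+,\qquad
h(p,q)^2=\E_p\bigl(1-\sqrt{q/p}\bigr)_+^2+\E_q\bigl(1-\sqrt{p/q}\bigr)_+^2 .
\end{equation}
Convexity of the parameter domain gives $|\log(\widetilde c/c)|\le2A\eps/m$. As $(1-\exp x)_+\le\min\{1,|x|\}$, Equations~\eqref{eq:tail} and~\eqref{eq:ratio} imply Equation~\eqref{eq:param}.

For the change of margin, write $q/p=(\widehat f/f)\exp\ell$, where
\[
\ell(x,y)=\log c(\widehat F(x),G(y))-\log c(F(x),G(y)).
\]
We have $\sup|F-\widehat F|\le r$. Evaluate $m$ at $(F(x),G(y))$, a pair that has density $c$ under $p$. If $m\ge2r$, the segment between the two arguments of $c$ stays at distance at least $m/2$ from the boundary, and so $|\ell|\le4Ar/m$. If $m<2r$, then $2Ar/m>1$. In both cases,
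\[
(1-\exp\ell)_+\le\min\{1,4Ar/m\},\qquad(1-\exp(\ell/2))_+\le\min\{1,2Ar/m\}.
\]
Now use $(1-ab)_+\le(1-a)_++(1-b)_+$ for $a,b\ge0$. By Equations~\eqref{eq:tail} and~\eqref{eq:ratio}, we obtain $\TV(p,q)\le r+\omega(16Ar)\le17A\,\omega(r)$ and
\[
\E_p\bigl(1-\sqrt{q/p}\bigr)_+^2\le2\,\E_f\bigl(1-(\widehat f/f)^{1/2}\bigr)_+^2+32Ar .
\]
Add the same inequality with $f$ and $\widehat f$ exchanged. This gives $h(p,q)^2\le2h(f,\widehat f)^2+64Ar\le68Ar$. The argument is symmetric in the two coordinates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $t_k$ be the largest total-variation distance between the marginals of $c^\circ$ and $\widehat c$ on the complete union of an edge in $\mathcal E_k$. Put $t_0=0$, since the univariate margins agree. Then $t_{d-1}=\TV(c^\circ,\widehat c)$.

\emph{Comparison at one edge.}
Fix $e=(i,j;D)\in\mathcal E_k$ and condition on $U_D$. Write $f,g$ for the conditional densities of $U_i,U_j$ under $c^\circ$, and $\widehat f,\widehat g$ for those under $\widehat c$. Set $r_i=\TV(f,\widehat f)$ and $r_j=\TV(g,\widehat g)$. These are functions of $U_D$, and we take expectations under $c^\circ$. By (V2) and Lemma~\ref{lem:cond},
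\begin{equation}\label{eq:r}
\E r_i\le2t_{k-1},\qquad\E r_j\le2t_{k-1}.
\end{equation}
The two laws of $U_D$ are within $t_{k-1}$ in total variation. By (V1), the two conditional densities of $(U_i,U_j)$ are the endpoints of the chain
\begin{equation}\label{eq:chain}
\mathsf S(c_e^\circ;f,g),\quad\mathsf S(c_e^\circ;\widehat f,g),\quad
\mathsf S(c_e^\circ;\widehat f,\widehat g),\quad\mathsf S(\widehat c_e;\widehat f,\widehat g).
\end{equation}
Equation~\eqref{eq:margin} applies to the first two steps. By a change of variables, the length of the last step in either metric is the distance between $c_e^\circ$ and $\widehat c_e$.

\emph{Total variation.}
Lemmas~\ref{lem:cond} and~\ref{lem:edge}, Equation~\eqref{eq:r} and Jensen's inequality give
\[
t_k\le t_{k-1}+34A\,\omega(2t_{k-1})+8A\,\omega(\eps)\le69A\,\omega(t_{k-1})+8A\eps L_\eps .
\]
If $t_{k-1}\le\eps(80AL_\eps)^{k-1}$, then $\omega(t_{k-1})\le(80AL_\eps)^{k-1}\eps L_\eps$. Hence $t_k\le\eps(80AL_\eps)^k$ for all $k$ by induction.

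\emph{Hellinger distance.}
Apply the same comparison to the edge of the last tree, now in the metric $h$. Minkowski's inequality gives
\[
h(c^\circ,\widehat c)\le\sqrt{2t_{d-2}}+2\sqrt{136A\,t_{d-2}}+4\sqrt{A\eps}.
\]
Insert the bound for $t_{d-2}$ and note that $\sqrt2+2\sqrt{136}+4<30$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We construct a copula whose conditional transform multiplies an input error at a small point $x$ by about $1/x$. Along a suitable chain of edges these points are independent and uniform, so each contributes a logarithm. All $O(\cdot)$ constants in this subsection are absolute.

\paragraph{The family.}
Let $N(a,b)=ab/(a+b-ab)$, the Clayton copula with parameter one. Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. For $x,y\in(0,1)$ and $\theta\in[0,1]$, define
\begin{gather*}
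C_0(x,y)=\tfrac14N(x^2,y)+\bigl(x-\tfrac14x^2\bigr)y,\qquad
w(x,\theta)=x^3\sin(\pi/x)\,\frac{x^2}{x^2+\theta},\\
R(x,y;\theta)=w(x,\theta)\bigl[\chi(y/x^2)-y\bigr],\qquad
C=C_0+\kappa R,\qquad c=\partial_x\partial_yC .
\end{gather*}

\begin{lemma}\label{lem:family}
For a sufficiently small $\kappa>0$, the family $c(\cdot,\cdot;\theta)$ satisfies Assumption~\ref{ass:regular} and $1/4\le c(x,y;\theta)\le3/x$. Its conditional transforms are $\partial_xC$ and $\partial_yC$.
\end{lemma}
\begin{proof}
All the functions are smooth on $(0,1)^2\times[0,1]$. Put $\sigma=x^2+y-x^2y\ge\max\{x^2,y\}$. Direct differentiation gives
\[
\partial_xC_0=\frac{xy^2}{2\sigma^2}+\Bigl(1-\frac x2\Bigr)y,\qquad
\partial_yC_0=\frac{x^4}{4\sigma^2}+x-\frac{x^2}4,\qquad
c_0:=\partial_x\partial_yC_0=\frac{x^3y}{\sigma^3}+1-\frac x2 .
\]
Since $0\le x\partial_x\sigma\le2\sigma$ and $0\le y\partial_y\sigma\le\sigma$, it follows that
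\begin{equation}\label{eq:c0}
\tfrac12\le c_0\le\frac2x,\quad|\partial_xc_0|\le\frac{3c_0}x,\quad|\partial_yc_0|\le\frac{2c_0}y,\quad
|\partial_x^2C_0|\le3,\quad|\partial_y^2C_0|\le\frac1{2y}.
\end{equation}
On the strip $\Sigma=\{x^2/2\le y\le x^2\}$ we have $\sigma\le2x^2$, and hence $c_0\ge1/(16x)$.

Consider derivatives of total order $n\le3$ in $(x,y,\theta)$. Those of $x^3\sin(\pi/x)$ are $O(x^{3-2n})$. Those of $x^2/(x^2+\theta)$ and of $\chi(y/x^2)-y$ are $O(x^{-2n})$. Therefore those of $w$ and $R$ are $O(x^{3-2n})$.

Let $c_1=\partial_x\partial_yR$, and let $\nabla$ be the gradient in $(x,y,\theta)$. On $\Sigma$ we obtain $c_1=O(1/x)=O(c_0)$ and $\nabla c_1=O(x^{-3})=O(c_0/y)$. Off $\Sigma$ we have $c_1=-\partial_xw$, so $c_1=O(x)$ and $\nabla c_1=O(1/x)$. We may thus choose $\kappa\in(0,1]$ with $\kappa|c_1|\le c_0/2$ everywhere. Then $c_0/2\le c\le3c_0/2$ and $\nabla\log c=O(1/\min\{x,y\})$.

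For fixed $x$, the function $\partial_xR$ tends to zero as $y\to0$ and as $y\to1$. For fixed $y$, the function $\partial_yR=w\,[x^{-2}\chi'(y/x^2)-1]$ tends to zero as $x\to0$ and as $x\to1$, the latter because $\sin\pi=0$. The corresponding limits of $\partial_xC_0$ and of $\partial_yC_0$ are $0$ and $1$. Hence $c$ is a pair density with conditional transforms $\partial_xC$ and $\partial_yC$. Their first derivatives are second derivatives of $C$, which are $O(1/\min\{x,y\})$ by the bounds above.
\end{proof}

Fix such a $\kappa$ and write $F(y\mid x;\theta)=\partial_xC(x,y;\theta)$. Lemma~\ref{lem:family} gives
\begin{equation}\label{eq:F}
y/4\le F(y\mid x;\theta)\le3y/x .
\end{equation}
Let $\mathcal S=\{x\in(0,1):|\sin(\pi/x)|\ge\frac12,\ |\cos(\pi/x)|\ge\frac12\}$.

\begin{lemma}\label{lem:amplify}
There are $x_0\in(0,12^{-4})$ and $\beta\in(0,1)$ with the following property. Let $x\in\mathcal S\cap(0,x_0)$ and $0<\delta\le x^2/100$, and let $(x',\theta')$ be $(x+\delta,0)$, $(x-\delta,0)$ or $(x,\delta)$. Then
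\begin{equation}\label{eq:amplify}
\beta\,\frac\delta x\le|F(y\mid x';\theta')-F(y\mid x;0)|\le\beta^{-1}\frac\delta x,\qquad4x^2\le y\le\tfrac12 .
\end{equation}
Moreover, the densities $f=c(x,\cdot\,;0)$ and $\widetilde f=c(x',\cdot\,;\theta')$ satisfy
\begin{equation}\label{eq:last}
\TV(f,\widetilde f)\ge\frac{\beta\delta}x,\qquad h(f,\widetilde f)^2\ge\frac{\beta^2\delta^2}{50x^3}.
\end{equation}
\end{lemma}
\begin{proof}
If $|z-x|\le\delta$ and $y\ge4x^2$, then $y>z^2$, so
\[
F(y\mid z;\theta)=\partial_xC_0(z,y)+\kappa(1-y)\,\partial_xw(z,\theta).
\]
By Equation~\eqref{eq:c0},
\[
\partial_zF(y\mid z;0)=-\kappa\pi^2(1-y)\frac{\sin(\pi/z)}z+O(1).
\]
Since $|\pi/z-\pi/x|\le\pi/99<1/4$, the sine has constant sign and absolute value at least $1/4$ on this interval. For small $x_0$ the first term dominates, and integration in $z$ proves Equation~\eqref{eq:amplify} in the first two cases. In the third case,
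\[
\partial_xw(x,\delta)-\partial_xw(x,0)=\frac\delta{x^2+\delta}\bigl[\pi x\cos(\pi/x)+O(x^2)\bigr],
\]
and $|\cos(\pi/x)|\ge1/2$ gives the same conclusion.

Let $P$ and $\widetilde P$ be the masses of $(0,4x^2]$ under $f$ and $\widetilde f$. Then $|P-\widetilde P|\ge\beta\delta/x$, which proves the bound on total variation. Equation~\eqref{eq:F} gives $P+\widetilde P\le25x$, and so
\[
h(f,\widetilde f)^2\ge\bigl(P^{1/2}-\widetilde P^{1/2}\bigr)^2\ge\frac{(P-\widetilde P)^2}{2(P+\widetilde P)}\ge\frac{\beta^2\delta^2}{50x^3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{A chain of edges.}
Label the conditioned variables of the top edge $d-1$ and $d$. If $d\ge3$, then by (V2) the preceding tree contains an edge whose complete union omits only $d$ and which has $d-1$ as a conditioned variable. Label its other conditioned variable $d-2$. Continuing downwards, we find a labelling for which the vine contains the edges
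\[
e_k=(k,k+1;\{1,\dots,k-1\}),\qquad1\le k\le d-1 .
\]
Put $c(\cdot,\cdot;\theta_k)$ on $e_k$, with variable $k$ in the first argument, and the independence copula on all other edges. The input $u_{k+1\mid1,\dots,k-1}$ is obtained from $u_{k+1}$ by the transforms of edges whose complete unions contain $k+1$ but not $k$. None of these is a chain edge, so this input equals $u_{k+1}$. The vine density is therefore
\begin{equation}\label{eq:chaindensity}
\prod_{k=1}^{d-1}c(z_k,u_{k+1};\theta_k),\qquad z_1=u_1,\quad z_{k+1}=F(u_{k+1}\mid z_k;\theta_k).
\end{equation}
Let $U$ have density $c^\circ$. Let $Z_k$ and $\widehat Z_k$ be the results of applying this recursion to $U$ with the parameters $(0,\dots,0)$ and $(\eps,0,\dots,0)$. The vector $Z$ is the Rosenblatt transform of $U$, so its coordinates are independent and uniform.

\emph{Events on which the error is amplified.}
Set $M=10\beta^{-d/2}$ and $\mathcal J(r)=\mathcal S\cap[M\sqrt r,r^{2/5}]$. In the variable $1/x$, the set $\mathcal S$ is periodic with density $1/3$. Hence, as $r\downarrow0$,
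\begin{equation}\label{eq:J}
\int_{\mathcal J(r)}\frac{dx}x\sim\frac1{30}\log\frac1r,\qquad
\int_{\mathcal J(r)}\frac{dx}{x^3}\sim\frac1{6M^2r}.
\end{equation}
Define $r_0=\eps$ and $r_k=r_{k-1}/Z_k$. Let $E_k$ be the event that $Z_j\in\mathcal J(r_{j-1})$ for $1\le j\le k$, with $E_0$ the whole space. Both $r_k$ and $E_k$ are determined by $Z_1,\dots,Z_k$. On $E_k$ we have $r_j\le\sqrt{r_{j-1}}$ for $j\le k$, so
\begin{equation}\label{eq:small}
r_k\le\eps^{2^{-k}}\quad\text{on }E_k .
\end{equation}
For $\eps$ small enough in terms of $d$, this ensures that $Z_k<x_0$ on $E_k$ for $1\le k\le d-1$.

Put $\xi_1=\eps$ and $\xi_k=|\widehat Z_k-Z_k|$ for $k\ge2$. We claim that
\begin{equation}\label{eq:claim}
\beta^{k-1}r_{k-1}\le\xi_k\le\beta^{-(k-1)}r_{k-1}\le Z_k^2/100\quad\text{on }E_k,\qquad1\le k\le d-1 .
\end{equation}
The last inequality follows from the choice of $M$. The first two are trivial for $k=1$. Assume them for some $k\le d-2$ and work on $E_{k+1}$. Since $r_{k-1}\ge Z_k^{5/2}$ and $Z_k<12^{-4}$,
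\[
\tfrac18>Z_{k+1}\ge\sqrt{r_k}\ge Z_k^{3/4}>12Z_k .
\]
As $Z_{k+1}=F(U_{k+1}\mid Z_k;0)$, Equation~\eqref{eq:F} gives $4Z_k^2\le U_{k+1}\le1/2$. Apply Equation~\eqref{eq:amplify} with $x=Z_k$, $y=U_{k+1}$ and $\delta=\xi_k$, using the parameter perturbation if $k=1$ and the input perturbation otherwise. It yields $\beta\xi_k/Z_k\le\xi_{k+1}\le\beta^{-1}\xi_k/Z_k$, which proves the claim.

\emph{Integration.}
Below, $a>0$ depends only on $d$ and may change from line to line. Integrate over $Z_k$ given $Z_1,\dots,Z_{k-1}$. For small $\eps$, Equations~\eqref{eq:J} and~\eqref{eq:small} give
\[
\E[r_k\mathbf1_{E_k}]=\E\Bigl[r_{k-1}\mathbf1_{E_{k-1}}\int_{\mathcal J(r_{k-1})}\frac{dx}x\Bigr]\ge aL_\eps\,\E[r_{k-1}\mathbf1_{E_{k-1}}].
\]
Thus $\E[r_k\mathbf1_{E_k}]\ge a\eps L_\eps^k$ for $0\le k\le d-1$. The conditional density of $U_d$ given the other coordinates is the last factor in Equation~\eqref{eq:chaindensity}. Lemma~\ref{lem:cond} and Equations~\eqref{eq:last}, \eqref{eq:J} and~\eqref{eq:claim} now give
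\begin{align*}
2\TV(c^\circ,\widehat c)&\ge\beta^{d-1}\E[r_{d-1}\mathbf1_{E_{d-1}}]\ge a\eps L_\eps^{d-1},\\
4h(c^\circ,\widehat c)^2&\ge\frac{\beta^{2(d-1)}}{50}\,\E\Bigl[r_{d-2}^2\mathbf1_{E_{d-2}}\int_{\mathcal J(r_{d-2})}\frac{dx}{x^3}\Bigr]
\ge a\,\E[r_{d-2}\mathbf1_{E_{d-2}}]\ge a\eps L_\eps^{d-2}.\qedhere
\end{align*}
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lip} and Corollary~\ref{cor:families}}
\label{app:lip}

We use the weighted Hardy inequality of \citet[Theorem~1]{Muck} in the following form. For measurable $I\ge0$ and $\varphi\in L^2(0,1/2)$,
\begin{equation}\label{eq:hardy}
\int_0^{1/2}I(u)\Bigl(\int_0^u\varphi\Bigr)^2du\le4\Bigl(\sup_{0<\tau<1/2}\tau\int_\tau^{1/2}I\Bigr)\int_0^{1/2}\varphi^2 .
\end{equation}

\begin{lemma}\label{lem:hardy}
Let $c$ be a $C^1$ pair density with $\Gamma(c)\le\Gamma$, where $\Gamma\ge1$. For positive densities $f,\widehat f,g$ on $(0,1)$,
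\[
h\bigl(\mathsf S(c;f,g),\mathsf S(c;\widehat f,g)\bigr)\le4\Gamma\,h(f,\widehat f).
\]
The same bound holds for a change of the second margin.
\end{lemma}
\begin{proof}
After a change of variables we may take $g=1$, and we may assume that $h(f,\widehat f)>0$. Define $a\in(0,\pi/2)$ by $\cos a=\int(f\widehat f)^{1/2}$. Then $h(f,\widehat f)=2\sin(a/2)\ge2\sqrt2\,a/\pi$. The great-circle arc
\[
\psi_s=\frac{\sin(a-s)\,f^{1/2}+\sin(s)\,\widehat f^{\,1/2}}{\sin a},\qquad0\le s\le a,
\]
consists of positive functions. It satisfies $\|\psi_s\|_2=\|\partial_s\psi_s\|_2=1$ and $\int\psi_s\partial_s\psi_s=0$.

Put $F_s(x)=\int_0^x\psi_s^2$ and $\varphi_s=(\partial_s\psi_s/\psi_s)\circ F_s^{-1}$. The substitution $u=F_s(x)$ gives
\[
\int_0^1\varphi_s^2=1,\qquad\int_0^1\varphi_s=0,\qquad\partial_sF_s(x)=2\int_0^{F_s(x)}\varphi_s .
\]
The function $\Psi_s(x,v)=\psi_s(x)\,c(F_s(x),v)^{1/2}$ is $C^1$ in $s$ at every point, with
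\[
\partial_s\Psi_s(x,v)=\partial_s\psi_s(x)\,c(F_s(x),v)^{1/2}+\Psi_s(x,v)\,(\partial_u\log c)(F_s(x),v)\int_0^{F_s(x)}\varphi_s .
\]
The first term has $L^2$ norm one. The squared norm of the second is $\int_0^1I_1(u)(\int_0^u\varphi_s)^2\,du$. Apply Equation~\eqref{eq:hardy} on $(0,1/2)$, and its reflection on $(1/2,1)$, where we write $\int_0^u\varphi_s=-\int_u^1\varphi_s$. This bounds the squared norm by $4\Gamma^2$. Minkowski's integral inequality then gives
$\|\Psi_a-\Psi_0\|_2\le(1+2\Gamma)a\le4\Gamma\,h(f,\widehat f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
\emph{Sufficiency.}
Define $s_k$ as we defined $t_k$ in Appendix~\ref{app:upper}, with $h$ in place of $\TV$. Put $b_k=\max_{e\in\mathcal E_k}h(c_e^\circ,\widehat c_e)$, so that $s_1=b_1$. For an edge in $\mathcal E_k$ with $k\ge2$, consider the chain in Equation~\eqref{eq:chain}. By (V2) and Lemma~\ref{lem:cond}, both $h(f,\widehat f)$ and $h(g,\widehat g)$ have root mean square at most $2s_{k-1}$. Lemmas~\ref{lem:cond} and~\ref{lem:hardy} give
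\[
s_k\le s_{k-1}+2\cdot4\Gamma\cdot2s_{k-1}+b_k\le17\Gamma s_{k-1}+b_k .
\]
Iteration proves Equation~\eqref{eq:lip}.

\emph{Necessity.}
Label the edges $(1,2)$, $(2,3)$ and $(1,3;\{2\})$, so that $c^\circ(u)=c(u_1,u_3)$. Fix $\tau\in(0,1/2)$. Let $\varphi=\mathbf1_{(0,\tau)}-\mathbf1_{(1-\tau,1)}$ and $\varsigma=\mathbf1_{(0,1/2]}-\mathbf1_{(1/2,1)}$. Change only the edge $(1,2)$, to $\widehat c_{12}(u,v)=1+s\varphi(u)\varsigma(v)$ with $0<s<1$. Then $h(1,\widehat c_{12})^2/s^2\to\tau/2$ as $s\downarrow0$. For $u_1\in[\tau,1-\tau]$ we have $\widehat c(u)=c(u_1+s\tau\varsigma(u_2),u_3)$. By Fatou's lemma,
\[
\frac{\tau^2}4\int_\tau^{1-\tau}I_1\le\liminf_{s\downarrow0}\frac{h(c^\circ,\widehat c)^2}{s^2}\le\frac{C_*^2\tau}2 .
\]
Changing the edge $(2,3)$ instead gives the same bound for $I_2$. Adding the two yields $\Gamma(c)^2\le4C_*^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:families}]
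\emph{Upper bound.}
Let $C$ denote constants depending only on the parameter domains. We verify that, uniformly in the parameter,
\begin{equation}\label{eq:info}
I_1(u)=I_2(u)\le\frac C{\min\{u,1-u\}^2},\qquad\iint\|\nabla_\theta\log c\|_2^2\,c\le C .
\end{equation}
For the Gaussian family, let $\Phi$ be the standard normal distribution function and $\phi$ its density. Put $z=\Phi^{-1}(u)$ and $z'=\Phi^{-1}(v)$. Then $\partial_z\log c=\rho(z'-\rho z)/(1-\rho^2)$, and hence $I_1(u)=\rho^2/[(1-\rho^2)\phi(z)^2]$. Concavity of $\phi\circ\Phi^{-1}$ gives $\phi(z)\ge\sqrt{2/\pi}\,\min\{u,1-u\}$. The Fisher information for $\rho$ is $(1+\rho^2)/(1-\rho^2)^2$. This proves Equation~\eqref{eq:info} in the Gaussian case.

For the Student-$t$ and Clayton families on the stated domains, \citet[Appendix~C.2, proof of Example~3.3]{GY} prove continuous differentiability and the pointwise estimates
\[
u(1-u)|\partial_u\log c|\le C,\qquad\|\nabla_\theta\log c\|_2\le C\bigl(1+\log(1/m(u,v))\bigr)^2 ,
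\]
where $m(u,v)=\min\{u,1-u,v,1-v\}$. These imply Equation~\eqref{eq:info}, because $\mathbb P(m\le s)\le4s$.

By Equation~\eqref{eq:info}, we can choose $\Gamma\ge1$ such that $\Gamma(c)\le\Gamma$ and the second integral is at most $\Gamma^2$ for all three families. Differentiating $\sqrt{c_e}$ along the parameter segment and applying Minkowski's inequality gives $h(c_e^\circ,\widehat c_e)\le\Gamma\eps/2$. Summing the geometric series in Equation~\eqref{eq:lip} proves Equation~\eqref{eq:linear}.

\emph{Lower bound.}
Use the chain in Equation~\eqref{eq:chaindensity} with Gaussian pair copulas. Give $e_2,\dots,e_{d-1}$ correlation $\rho_*$, and give $e_1$ correlation $0$ in $c^\circ$ and $\eps$ in $\widehat c$. Put $W_k=\Phi^{-1}(U_k)$, $Y_k=\Phi^{-1}(Z_k)$, $\widehat Y_k=\Phi^{-1}(\widehat Z_k)$ and $a=\rho_*/\sqrt{1-\rho_*^2}$. Then $Y_2=W_2$ and $\widehat Y_2=(W_2-\eps W_1)/\sqrt{1-\eps^2}$, so $(\widehat Y_2-Y_2)/\eps\to-W_1$. For $k\ge2$ we have $\widehat Y_{k+1}-Y_{k+1}=-a(\widehat Y_k-Y_k)$.

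The two conditional laws of $W_d$ given the other coordinates are therefore normal with equal variances, and their means differ by $\mu=a^{d-2}|\widehat Y_2-Y_2|$ standard deviations. Their squared Hellinger distance is $2-2\exp(-\mu^2/8)$. Lemma~\ref{lem:cond} and Fatou's lemma give $\liminf4h(c^\circ,\widehat c)^2/\eps^2\ge a^{2(d-2)}/4$, which is Equation~\eqref{eq:exp}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:value}}
\label{app:value}

\begin{proof}
We follow the proof of Theorem~3.6 in \citet{GY}, with general one-step bounds. Pinsker's inequality gives $\TV(q_t,\widehat q_t)\le\bar\delta:=\zeta/2+\min\{\delta_1,\delta_2\}$ at every history. Let $P_t$, $P_t^\circ$ and $\widehat P_t$ be the laws of the first $t$ returns under the three models.

\emph{Risk charges.}
By Markov's inequality applied to $K_t-\underline k$, the loss $1-K_t$ has an $\alpha$-quantile in $[1-\underline k-(B-\underline k)/\alpha,\,1-\underline k]$ under each of the true and fitted models. Such a quantile attains the minimum defining the charge. For thresholds $v$ in this interval, $0\le(1-K_t-v)_+\le(B-\underline k)/\alpha$. It follows that
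$|\mathcal C_t-\widehat{\mathcal C}_t|\le(B-\underline k)\bar\delta/[\alpha(1-\alpha)]$.
Each charge lies between the mean and the supremum of the loss, and hence in $[1-B,1-\underline k]$.

A fixed policy makes the states and allocations the same functions of the return path in both models. Therefore
\begin{equation}\label{eq:value}
|J(\pi)-\widehat J(\pi)|\le\bigl|\E U_\gamma(X_T^\pi)-\widehat\E U_\gamma(X_T^\pi)\bigr|
+\lambda(B-\underline k)\sum_{t<T}\Bigl[\frac{\bar\delta}{\alpha(1-\alpha)}+\TV(P_t,\widehat P_t)\Bigr].
\end{equation}

\emph{First bound.}
The chain rule gives $D_{\mathrm{KL}}(P_t\Vert P_t^\circ)\le t\zeta^2/2$. Factorising the Hellinger affinity gives $h(P_{t+1}^\circ,\widehat P_{t+1})^2\le h(P_t^\circ,\widehat P_t)^2+\delta_2^2$. By Pinsker's inequality and $h^2\le D_{\mathrm{KL}}$,
\[
\TV(P_t,\widehat P_t)\le\tfrac12\sqrt t\,(\zeta+2\delta_2),\qquad h(P_T,\widehat P_T)\le\sqrt{T/2}\,(\zeta+2\delta_2).
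\]
Cauchy--Schwarz bounds the utility term in Equation~\eqref{eq:value} by $2\sqrt{M_T}\,h(P_T,\widehat P_T)$. Since $\sum_{t<T}\sqrt t\le\frac23T^{3/2}$, the first assertion follows.

\emph{Second bound.}
If $\gamma>1$, then $X_T^\pi\ge\underline k^T$ confines the terminal utility to an interval of length $\underline k^{-T(\gamma-1)}/(\gamma-1)$. Replacing the kernels one date at a time gives $\TV(P_t,\widehat P_t)\le t\bar\delta$. Equation~\eqref{eq:value} then proves the second assertion.

Finally, taking suprema over $\Pi$ gives $|V^\Pi-\widehat V^\Pi|\le\Delta$. Hence
$V^\Pi\le\widehat J(\widehat\pi)+\eta+\Delta\le J(\widehat\pi)+\eta+2\Delta$.
\end{proof}

\end{document}
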